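# Matching and Connectivity Characterizations of Controllability for Bilinear Systems on SO(n) with Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear system on $\mathrm{SO}(n)$ whose drift and control matrices are standard basis elements of $\mathfrak{so}(n)$ is controllable exactly when an associated graph is connected. We extend this theorem of Cheng, Zhang, and Li to an arbitrary fixed drift and to control matrices with arbitrary individual zero patterns. For $n\ge3$, we give necessary and sufficient conditions for controllability at almost every choice of the free entries of the control matrices. Unless there is a single input whose pattern is connected and has at least three vertices, the conditions are a matching condition, a connectivity condition, and a sign condition. In the remaining case, the matching condition suffices apart from three explicit families of drifts. When the control matrices are standard basis elements, no genericity is needed, and we also determine the controllable submanifold.

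**Keywords.** Bilinear systems, Lie groups, structural controllability, matchings, graph connectivity, monodromy

## 1. Introduction

Bilinear systems on rotation groups describe the attitude of rigid bodies, the precession of spins, and the exchange of energy in lossless networks. Since the work of Brockett [3] and of Jurdjevic and Sussmann [8], their controllability has been decided by the Lie algebra rank condition (LARC). The LARC applies to every such system, but it does not say which couplings and which placements of inputs make a system controllable. For linear systems, that question is answered by the structural theory initiated by Lin [12].

The first combinatorial answers on $\mathrm{SO}(n)$ concern systems in which every vector field, including the drift, rotates one coordinate plane. Zhang and Li [19] characterized their controllability by permutation cycles. Cheng, Zhang, and Li [5] proved that it is equivalent both to the existence of an $n$-cycle and to the connectivity of the graph whose edges are these planes. Wang, Li, Li, Petersen, and Shi [16] admitted an arbitrary drift. They showed that connectivity of the union of the drift and control graphs decides controllability, provided that every component of the control graph has at least three vertices. In particular, every coordinate must be actuated. Structural controllability with one pattern shared by all control matrices was studied in [14, 17]. The $\mathrm{SO}(n)$ result of [17] retains the three-vertex hypothesis and leaves the number of inputs free.

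In this paper, we remove these restrictions on $\mathrm{SO}(n)$, $n\ge3$. The drift is any fixed matrix, the number of inputs is prescribed, and each control matrix has its own zero pattern. Theorems 3.8 and 4.2 together decide, for all such data, whether the system is controllable for almost every choice of the control coefficients. Connectivity alone no longer suffices. Without drift, for instance, one needs at least two inputs, a connected union of patterns, and one matching in each pattern such that these matchings cover all vertices. When the control matrices are standard basis elements, the criterion involves no genericity. In that case we also find the controllable submanifold, which answers for $\mathrm{SO}(n)$ a question raised in [16], and we identify all control graphs for which the test of [16] is valid.

Our approach starts from the absence of symmetries, which is necessary for controllability but in general not sufficient [18]. We show that it becomes sufficient when the largest frequency of one generator exceeds three times the next. This step builds on known ideas. The recognition of classical Lie algebras from an element of small rank goes back to Kostant [10]. The use of separated eigenvalues to split a subalgebra appears in Gabber's torus trick [9, Chapter 1] and in control theory [1]. For real symmetric drifts and rank-one controls on $\mathrm U(n)$, Kalman's condition was linked to the LARC in [4, 6]. We then translate the absence of symmetries into combinatorics, using the irreducibility and the monodromy of a characteristic polynomial attached to each pattern.

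Section 2 fixes the setting. Section 3 establishes the main criterion and its consequences. Section 4 treats a single input with a connected pattern. Standard background facts are collected in the appendix.

## 2. Preliminaries

Throughout, $n\ge3$, $V=\{1,\dots,n\}$, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis of $\mathbb R^n$. For $Y\subseteq V$, we write $\mathbb R^Y$ and $\mathbb C^Y$ for the corresponding coordinate subspaces. A *matching* $M$ is a set of disjoint edges, $V(M)$ is the set of vertices it covers, and $\nu(H)$ is the largest size of a matching in a graph $H$.

### 2.1. The Rank Condition and Structural Controllability

Put $x\wedge y=xy^{\mathsf T}-yx^{\mathsf T}$ and $\Omega_{ij}=\mathbf e_i\wedge\mathbf e_j$. For an edge $e=ij$ with $i<j$, put $\Omega_e=\Omega_{ij}$. Fix $A\in\mathfrak{so}(n)$ and simple graphs $G_k=(V,E_k)$, $k=1,\dots,m$, where $m\ge1$ and each $E_k$ is nonempty. We study the system

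$$
\dot X(t)=\Big(A+\sum_{k=1}^m u_k(t)B_k\Big)X(t),\qquad B_k=\sum_{e\in E_k}b_{k,e}\,\Omega_e,\qquad X(0)=I, \tag{2.1}
$$

on $\mathrm{SO}(n)$, with piecewise constant real inputs $u_k$ and constant real coefficients $b=(b_{k,e})$. Let $\Gamma=\{A,B_1,\dots,B_m\}$.

**Theorem 2.1** (LARC [3, 8]). *The system (2.1) is controllable if and only if $\operatorname{Lie}(\Gamma)=\mathfrak{so}(n)$.*

We call (2.1) *structurally controllable* if it is controllable for some $b$. The drift $A$ is not varied. We call $b$ *generic* if its coordinates are algebraically independent over the field $K_0$ generated by the entries of $A$. Almost every $b$ is generic.

The *commutant* of $\Gamma$ is the algebra of complex matrices commuting with all its elements. It is *trivial* if it consists of the scalar matrices. Both the LARC and the triviality of the commutant say that some member of a family of minors is nonzero, and these minors are polynomials in $b$ over $K_0$. Hence each property holds either for no $b$, or on a dense open set containing every generic $b$.

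If each $E_k$ is a single edge, nonzero coefficients can be absorbed into the inputs. Structural controllability then coincides with controllability of the system with standard basis control matrices.

### 2.2. Plane Rotations in $\mathfrak{so}(n)$

For complex vectors $x,y,z$ and a skew-symmetric matrix $C$,

$$
(x\wedge y)z=(y^{\mathsf T}z)x-(x^{\mathsf T}z)y,\qquad [C,x\wedge y]=Cx\wedge y+x\wedge Cy. \tag{2.2}
$$

Let $p,q$ be an orthonormal basis of a plane $P\subset\mathbb R^n$. Put $R=p\wedge q$, $v=(p+\mathrm iq)/\sqrt2$, and $W=(P^\perp)_{\mathbb C}$. Then $Rv=\mathrm iv$, and

$$
\mathfrak{so}(n)_{\mathbb C}=(\mathbb CR\oplus\Lambda^2W)\oplus(v\wedge W)\oplus(\bar v\wedge W) \tag{2.3}
$$

is the decomposition into eigenspaces of $\operatorname{ad}R$, with eigenvalues $0,\mathrm i,-\mathrm i$.

For an orthogonal complex structure $J$ on a subspace $U$, let $\mathfrak u(U,J)$ be the centralizer of $J$ in $\mathfrak{so}(U)$. The next lemma is a real version of the classical recognition results in [9, 10]. We include a proof for completeness.

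**Lemma 2.2.** *Let $\mathfrak g\subseteq\mathfrak{so}(n)$ be a subalgebra containing $R$, and let $U$ be the smallest $\mathfrak g$-invariant subspace containing $P$. Then $\mathfrak g|_U$ is $\mathfrak{so}(U)$ or $\mathfrak u(U,J)$ for some $J$. Moreover, $\mathfrak g$ contains $\mathfrak g|_U$, extended by zero on $U^\perp$.*

*Proof.* Since $\mathfrak g_{\mathbb C}$ is invariant under $\operatorname{ad}R$ and under conjugation,

$$
\mathfrak g_{\mathbb C}=\mathbb CR\oplus\mathfrak k\oplus(v\wedge Z)\oplus(\bar v\wedge\bar Z)
$$

for subspaces $\mathfrak k\subseteq\Lambda^2W$ and $Z\subseteq W$. By (2.2), $\mathfrak k$ preserves $Z$ and $\bar Z$, and $(v\wedge z)\bar v=-z$. Thus $U_{\mathbb C}=P_{\mathbb C}\oplus(Z+\bar Z)$. For $z,w\in Z$,

$$
[v\wedge z,\bar v\wedge\bar w]=-z\wedge\bar w+\mathrm i(z^{\mathsf T}\bar w)R,
$$

so $z\wedge\bar w\in\mathfrak k$. Applying this element to $z'\in Z$ gives $(z^{\mathsf T}z')\bar w\in Z$.

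If some $z^{\mathsf T}z'$ is nonzero, then $Z=\bar Z$, and $\mathfrak g_{\mathbb C}$ contains $\Lambda^2U_{\mathbb C}=\mathfrak{so}(U)_{\mathbb C}$. Otherwise, $L=\mathbb C\bar v\oplus Z$ is isotropic and $\mathfrak g$-invariant, and $U_{\mathbb C}=L\oplus\bar L$. The operator $J$ equal to $\mathrm i$ on $L$ and to $-\mathrm i$ on $\bar L$ is then an orthogonal complex structure commuting with $\mathfrak g|_U$. In this case $\mathfrak g_{\mathbb C}$ contains $L\wedge\bar L=\mathfrak u(U,J)_{\mathbb C}$. ∎

## 3. Graph-Based Controllability Analysis with Arbitrary Drift

We begin with two systems that are uncontrollable although the edges of their vector fields form a connected graph.

**Example 3.1.** Let $n=4$, $A=0$, $m=2$, and $E_1=E_2=\{12,13,14\}$. Then $B_k=\mathbf e_1\wedge a_k$ for some vectors $a_k$. A nonzero vector orthogonal to $\mathbf e_1,a_1,a_2$ is annihilated by both control matrices, so the system is uncontrollable for every $b$. Note that two matchings of this star cannot cover its vertices.

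**Example 3.2.** Let $n=4$, $m=1$, $B_1=\Omega_{12}$, and $A=\Omega_{13}+a\Omega_{24}$. For $a=\pm1$, both matrices commute with $\Omega_{12}\pm\Omega_{34}$, so the system is uncontrollable. Corollary 3.12 will show that it is controllable exactly when $a\notin\{0,1,-1\}$.

In both examples the commutant is nontrivial. We first show that this is the only possible obstruction to structural controllability.

### 3.1. Reducing Lie Brackets to Symmetries

Write the eigenvalues of $C\in\mathfrak{so}(n)$ as $\pm\mathrm i\omega_1,\pm\mathrm i\omega_2,\dots$, with an additional zero if $n$ is odd. Order the *frequencies* so that $\omega_1\ge\omega_2\ge\dots\ge0$, and put $\omega_2=0$ if $n=3$. We call $C$ *dominant* if $\omega_1>3\omega_2$. The dominant matrices form an open set containing every $\Omega_e$.

**Theorem 3.3.** *Let $\Sigma\subseteq\mathfrak{so}(n)$, and suppose that $\mathfrak g=\operatorname{Lie}(\Sigma)$ contains a dominant matrix. Then $\mathfrak g=\mathfrak{so}(n)$ if and only if the commutant of $\Sigma$ is trivial.*

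*Proof.* (Sufficiency): Write the dominant matrix as $C=\omega_1R+C'$, where $R$ is as in Section 2.2 and $C'$ is supported on $P^\perp$. The operator $-\mathrm i\operatorname{ad}C$ is diagonalizable and preserves the three summands of (2.3). Its eigenvalues on them lie, respectively, in

$$
[-2\omega_2,2\omega_2],\qquad[\omega_1-\omega_2,\omega_1+\omega_2],\qquad[-\omega_1-\omega_2,-\omega_1+\omega_2].
$$

These intervals are disjoint. Hence $\operatorname{ad}R$ is a polynomial in $\operatorname{ad}C$, and $[R,\mathfrak g]\subseteq\mathfrak g$. It follows that $\hat{\mathfrak g}=\mathfrak g+\mathbb RR$ is a Lie algebra with $[\hat{\mathfrak g},\hat{\mathfrak g}]\subseteq\mathfrak g$.

Apply Lemma 2.2 to $\hat{\mathfrak g}$. The orthogonal projection onto $U$ commutes with $\Sigma$, so $U=\mathbb R^n$. No complex structure commutes with $\Sigma$, so $\hat{\mathfrak g}=\mathfrak{so}(n)$. Therefore $\mathfrak g\supseteq[\mathfrak{so}(n),\mathfrak{so}(n)]=\mathfrak{so}(n)$.

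(Necessity): The commutant of $\mathfrak{so}(n)$ is trivial for $n\ge3$. ∎

**Remark 3.4.** The constant $3$ is optimal when $n=4k\ge8$. The proper subalgebra $\mathfrak{sp}(k)\oplus\mathfrak{sp}(1)$, acting on $\mathbb H^k$ by left and right multiplication, has trivial commutant. It contains the map $x\mapsto\operatorname{diag}(2\mathrm i,0,\dots,0)x+x\mathrm i$, whose frequencies are $3,1,\dots,1$.

### 3.2. Mapping Control Matrices to Modes

For a graph $H$ with vertices in $V$, let $B_H=\sum_{e\in E(H)}b_e\Omega_e$. The relation between the rank of $B_H$ and matchings, used in parts (a) and (b) below, goes back to Tutte [15].

**Lemma 3.5.** *Let $\nu=\nu(H)$.*

*(a) If $b$ is real and a subspace $N$ satisfies $N+\operatorname{im}B_H=\mathbb C^n$, then $N+\mathbb C^{V(M)}=\mathbb C^n$ for some matching $M$ of $H$.*

*(b) We have $\det(tI-B_H)=t^{n-2\nu}f_H(t,b)$, where $f_H\in\mathbb Z[t,b]$ is even and monic of degree $2\nu$ in $t$. For generic $b$, its roots are distinct and nonzero.*

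*(c) If $H$ is connected and has at least three vertices, then $f_H$ is irreducible in $\mathbb C[t,b]$.*

*Proof.* (a) Let $B_H$ have rank $2r$, and regard it as a $2$-vector. Its $r$th exterior power is the exterior product of a basis of $\operatorname{im}B_H$. Expanding this power also writes it as a linear combination of the products $\bigwedge_{i\in V(M)}\mathbf e_i$ over the matchings $M$ of size $r$. Choose vectors in $N$ that complete a basis of $\operatorname{im}B_H$ to a basis of $\mathbb C^n$. Their exterior product with at least one term of the expansion is nonzero, which gives $M$.

(b) The same expansion shows that $r\le\nu$, which gives the factorization. Give the edges of a maximum matching distinct positive coefficients, and set the others to zero. The roots of $f_H$ are then distinct and nonzero. Thus its constant term and discriminant are nonzero polynomials in $b$.

(c) Suppose that $f_H=gh$, with both factors monic in $t$. If all coefficients except $b_e$ are set to zero, $f_H$ becomes $t^{2\nu-2}(t^2+b_e^2)$. Say that $e$ *belongs* to a factor if the restriction of that factor is divisible by $t^2+b_e^2$. An edge belongs to at most one factor.

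If only the coefficients of two adjacent edges $e,e'$ are kept, $f_H$ becomes

$$
t^{2\nu-2}(t^2+b_e^2+b_{e'}^2).
$$

The quadratic is irreducible over $\mathbb C$, so $e$ and $e'$ belong to a common factor. By connectivity, all edges belong to one factor, say $g$.

Each $b_e$ occurs in only two entries of $B_H$, so $\deg_{b_e}f_H\le2\le\deg_{b_e}g$. Hence $h$ does not depend on $b$. Setting $b=0$ shows that $h$ is a power of $t$, and (b) forces $h=1$. ∎

A *piece* of the system (2.1) is a connected component, with at least one edge, of one of the graphs $G_k$. Pieces from different inputs are regarded as distinct, even if they coincide as graphs. A piece is *large* if it has at least three vertices.

Fix a generic $b$. A *mode* of a piece $H$ is an eigenvector of $B_H$ with nonzero eigenvalue, taken up to scale. The modes of $H$ span $\operatorname{im}B_H$ and are closed under conjugation. A piece consisting of one edge $ij$ has the modes $\mathbf e_i\pm\mathrm i\mathbf e_j$.

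Let $K_H\subset\mathbb C$ be the algebraic closure of the field generated by $K_0$ and the coefficients of all pieces other than $H$. The modes of those other pieces can be scaled to lie in $K_H^n$.

**Lemma 3.6.** *Let $H$ be a large piece, and let $c\in K_H^n$ be nonzero at some vertex of $H$. Then $c^{\mathsf T}x\ne0$ for every mode $x$ of $H$.*

*Proof.* The coefficients of $H$ are algebraically independent over $K_H$. Let $F$ be the field they generate over $K_H$. By Lemma 3.5(c) and Gauss's lemma, $f_H$ is irreducible over $F$. It is the characteristic polynomial of $B_H$ on its image, so every nonzero vector of that image with entries in $F$ is cyclic.

Algebraic independence gives $B_Hc\ne0$. Hence the vectors $B_H^sc$, $s\ge1$, span $\operatorname{im}B_H$. Suppose that $B_Hx=\lambda x$ with $\lambda\neq0$, and that $c^{\mathsf T}x=0$. Then $(B_H^sc)^{\mathsf T}x=(-\lambda)^sc^{\mathsf T}x=0$ for all $s$. Since $\bar x\in\operatorname{im}B_H$, this gives $x^*x=0$, so $x$ is not a mode. ∎

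The *mode graph* has one vertex for each mode of each piece. Two vertices $x,y$ are adjacent if $x^*A^sy\ne0$ for some $s\ge0$. We also need the following matching condition.

> **(C1)** For each eigenvalue $\lambda\in\mathbb C$ of $A$, there are matchings $M_k\subseteq E_k$, $k=1,\dots,m$, such that no $\lambda$-eigenvector of $A$ vanishes on all of $V(M_1)\cup\dots\cup V(M_m)$.

**Proposition 3.7.** *Fix any generic $b$. The system (2.1) is structurally controllable if and only if (C1) holds and the mode graph is connected.*

*Proof.* If the commutant is trivial at $b$, it is trivial on a dense set of coefficients. This set meets the nonempty open set on which $B_1$ is dominant. By Theorem 3.3 and Section 2.1, structural controllability is therefore equivalent to triviality of the commutant at $b$.

Let $\mathcal K$ be the span of all vectors $A^sx$, where $s\ge0$ and $x$ is a mode. We first show that $\mathcal K=\mathbb C^n$ if and only if (C1) holds. By the Hautus test [7], $\mathcal K=\mathbb C^n$ means that

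$$
\operatorname{im}(A-\lambda I)+\sum_k\operatorname{im}B_k=\mathbb C^n \tag{3.1}
$$

for every eigenvalue $\lambda$. Since $A$ is normal, (C1) is the same statement with $\mathbb C^{V(M_k)}$ in place of $\operatorname{im}B_k$. If (3.1) holds, Lemma 3.5(a) makes these replacements for $k=1,\dots,m$ in turn. Conversely, given the matchings, (3.1) holds for $B_k=\sum_{e\in M_k}\Omega_e$. It is a rank condition with coefficients algebraic over $K_0$, so it also holds at $b$.

(Sufficiency): Let $T$ be in the commutant. Then $T^*$ is in it as well. By Lemma 3.5(b), applied to $G_k$, the nonzero eigenvalues of each $B_k$ are simple. Hence every mode satisfies $Tx=\xi(x)x$ and $T^*x=\overline{\xi(x)}x$ for some scalar $\xi(x)$. The identity $x^*TA^sy=x^*A^sTy$ shows that $\xi$ agrees on adjacent modes. So $\xi$ is constant, and $T$ is scalar on $\mathcal K=\mathbb C^n$.

(Necessity): For each component of the mode graph, take the span of the vectors $A^sx$ with $x$ in that component. These subspaces are nonzero, mutually orthogonal, and $A$-invariant. They are also $B_k$-invariant, because $B_k$ is a linear combination of the matrices $xx^*$ over its modes. Their orthogonal projections thus lie in the commutant. If the commutant is trivial, there is only one component and $\mathcal K=\mathbb C^n$. ∎

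### 3.3. Controllability Characterization in Terms of Matchings and Connectivity

Let $E=E_1\cup\dots\cup E_m$, and let $S$ be the set of endpoints of edges in $E$. Let $Q_s$ be the principal submatrix of $A^s$ indexed by $S$. By the Cayley–Hamilton theorem, every $Q_s$ is a linear combination of $I,Q_1,\dots,Q_{n-1}$.

The *coupling graph* has vertex set $S$. It joins $i\ne j$ if $ij\in E$, or if $(A^s)_{ij}\ne0$ for some $1\le s\le n-1$. Regarding each $\Omega_e$, $e\in E$, as an $S\times S$ matrix, we state two more conditions.

> **(C2)** The coupling graph is connected.
>
> **(C3)** If $E$ is a matching, then no signed sum $\sum_{e\in E}\pm\Omega_e$ commutes with all of $Q_1,\dots,Q_{n-1}$.

**Theorem 3.8.** *Let $n\ge3$ and let $A\in\mathfrak{so}(n)$ be arbitrary. Suppose that (2.1) has at least two pieces, as it does whenever $m\ge2$, or that its only piece is a single edge. Then it is structurally controllable if and only if (C1), (C2), and (C3) hold. In that case it is controllable for every generic $b$.*

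*Proof.* By Proposition 3.7, it suffices to show that the mode graph is connected if and only if (C2) and (C3) hold.

We attach subspaces, called *cells*, to the pieces. A large piece $H$ has the single cell $\mathbb C^{V(H)}$. A piece consisting of one edge $ij$ has the two cells $\mathbb C(\mathbf e_i\pm\mathrm i\mathbf e_j)$. Each mode is assigned to the cell of its own piece that contains it, and every cell receives a mode. The cells span $\mathbb C^S$. In the *cell graph*, two cells $L,L'$ are adjacent if $u^*A^su'\ne0$ for some $u\in L$, $u'\in L'$, and $s\ge0$.

**Claim 1.** *If $L,L'$ are adjacent cells of distinct pieces $H,H'$, then every mode $x$ of $L$ is adjacent to every mode $y$ of $L'$.*

Choose $s$ and a vector $u\in L$ with entries in $\mathbb Q(\mathrm i)$ such that $u^*A^s$ does not vanish on $L'$. Then $u^*A^sy\ne0$. Indeed, either $y$ spans $L'$, or $H'$ is large and Lemma 3.6 applies.

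If $H$ is an edge, $x$ is a multiple of $u$, and we are done. Otherwise, scale $y$ to lie in $K_H^n$. The vector $c=A^sy$ is nonzero at some vertex of $H$. Lemma 3.6, applied to the mode $\bar x$, gives $x^*A^sy\ne0$.

**Claim 2.** *The mode graph is connected if and only if the cell graph is connected.*

Adjacent modes have equal or adjacent cells, which proves one direction. For the other, suppose that the cell graph is connected. If there is a large piece, the hypothesis provides a second piece, so the cell of the large piece has a neighbor. That neighbor belongs to another piece. By Claim 1, all modes of the large piece lie in one component.

Every remaining cell has just one mode. Finally, each edge of the cell graph lifts to an edge of the mode graph. For distinct pieces this is Claim 1, and for the two cells of one piece it holds by definition. Hence the mode graph is connected.

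**Claim 3.** *The cell graph is connected if and only if (C2) and (C3) hold.*

Let $\mathcal Z$ be the algebra of complex $S\times S$ matrices commuting with all $Q_s$ and all $\Omega_e$, $e\in E$. An element $T\in\mathcal Z$ preserves the coordinate plane of each edge $e$ and acts there as $\alpha_eI+\beta_e\Omega_e$. If two distinct edges $e,e'$ meet at $j$, then $T$ preserves $\mathbb C\mathbf e_j$. Thus $\beta_e=\beta_{e'}=0$ and $\alpha_e=\alpha_{e'}$. Consequently,

$$
T=\Delta+\sum_{e\text{ isolated}}\beta_e\Omega_e, \tag{3.2}
$$

where $\Delta$ is diagonal and constant on each component of $(S,E)$, and the sum runs over the isolated edges of $(S,E)$.

By (3.2), $T$ acts on each cell as a scalar, and $T^*$ acts as its conjugate. These scalars agree on adjacent cells. So $\mathcal Z$ is trivial if the cell graph is connected.

Conversely, the spans of the components of the cell graph form an orthogonal decomposition of $\mathbb C^S$ preserved by every $Q_s$. Each $\Omega_{ij}$, $ij\in E$, preserves it too. Indeed, $\Omega_{ij}$ is a combination of the matrices $uu^*$ with $u=\mathbf e_i\pm\mathrm i\mathbf e_j$, and each such $u$ lies in a cell. Hence $\mathcal Z$ is trivial only if the cell graph is connected.

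It remains to decide when $\mathcal Z$ is trivial. Since $Q_s^{\mathsf T}=\pm Q_s$, the algebra $\mathcal Z$ is closed under transposition. So both terms of (3.2) belong to it. A diagonal matrix lies in $\mathcal Z$ exactly when it is constant on each component of the coupling graph. Thus all symmetric elements of $\mathcal Z$ are scalar exactly when (C2) holds.

Assume (C2), and let $T=\sum\beta_e\Omega_e\in\mathcal Z$ be nonzero. Then $T^2$ is symmetric and nonzero, so it is a nonzero scalar matrix. Hence every edge of $E$ is isolated and all $\beta_e^2$ are equal. Such a $T$ therefore exists exactly when (C3) fails. This proves Claim 3 and the theorem. ∎

**Remark 3.9.** Condition (C1) does not require a search through all matchings. The vertex sets that a matching of $G_k$ can cover form a matroid. Condition (C1) asks for a set that is independent in the union of these $m$ matroids and indexes a row basis of a matrix whose columns form a basis of $\ker(A-\lambda I)$. Given the eigenspaces, the matroid union and intersection algorithms [13] decide this with polynomially many rank evaluations.

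When the drift vanishes, the criterion is purely combinatorial.

**Corollary 3.10.** *For $A=0$, the system (2.1) is structurally controllable if and only if $m\ge2$, the graph $(V,E)$ is connected, and there are matchings $M_k\subseteq E_k$ that together cover $V$.*

*Proof.* For $m=1$ the Lie algebra is abelian. For $m\ge2$, apply Theorem 3.8. Every nonzero vector is an eigenvector of $A$, so (C1) is the covering condition. Given it, $S=V$, and (C2) is the connectivity of $(V,E)$. A connected graph on at least three vertices is not a matching, so (C3) holds. ∎

The LARC treats drift and control matrices alike. Corollary 3.10 therefore also covers a drift with a free pattern of its own, counted as one of the $G_k$. When every pattern is one edge, connectivity implies the covering condition, and we recover the theorem of [5].

In the permutation language of [5], connectivity says that some distinct transpositions from $E$ multiply to an $n$-cycle. The new condition asks for involutions $\sigma_1,\dots,\sigma_m$ without a common fixed point, where $\sigma_k$ is a product of disjoint transpositions from $E_k$.

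The criterion also gives the exact number of inputs that a pattern requires.

**Corollary 3.11.** *Let $A=0$, and let every $G_k$ equal a connected graph $G$ on $V$. Then (2.1) is structurally controllable if and only if $m\ge2$ and, for every $Y\subseteq V$, the graph $G-Y$ has at most $m|Y|$ isolated vertices.*

*Proof.* (Sufficiency): By Appendix A(i), $G$ has a spanning forest of stars, each with between $1$ and $m$ edges. This forest splits into $m$ matchings that cover $V$.

(Necessity): A matching covers at most $|Y|$ of the isolated vertices of $G-Y$. In both directions, Corollary 3.10 now applies. ∎

### 3.4. Standard Basis Controls and Controllable Submanifolds

We now consider

$$
\dot X(t)=\Big(A+\sum_{e\in E}u_e(t)\Omega_e\Big)X(t),\qquad X(0)=I, \tag{3.3}
$$

where $E\neq\emptyset$ and $A\in\mathfrak{so}(n)$ are arbitrary. No genericity is involved here.

Let $S_1,\dots,S_r$ be the components of the coupling graph, and put

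$$
U_j=\operatorname{span}_{\mathbb R}\{A^s\mathbf e_i:i\in S_j,\ s\ge0\}.
$$

These subspaces are mutually orthogonal and $\Gamma$-invariant. Let $A_0$ be the part of $A$ acting on the orthogonal complement of their sum. Call $S_j$ *unitary* if the edges of $E$ in $S_j$ form a matching and some signed sum of their matrices $\Omega_e$ commutes with every $Q_s$.

**Corollary 3.12.** *The system (3.3) is controllable if and only if no eigenvector of $A$ vanishes on $S$ and (C2) and (C3) hold. In all cases, the Lie algebra of its controllable submanifold (the orbit through $I$) is*

$$
\operatorname{Lie}(\Gamma)=\mathbb RA_0\oplus\mathfrak g_1\oplus\dots\oplus\mathfrak g_r,
$$

*where $\mathfrak g_j=\mathfrak u(U_j,J_j)$ for some $J_j$ if $S_j$ is unitary, and $\mathfrak g_j=\mathfrak{so}(U_j)$ otherwise.*

*Proof.* The first assertion is Theorem 3.8 with one edge in each pattern.

For the second, consider a symmetric or skew-symmetric operator on $U_j$ that commutes with $\Gamma$. It preserves $\mathbb R^{S_j}$ and its orthogonal complement in $U_j$. Its restriction to $\mathbb R^{S_j}$ determines it and commutes with the restrictions of all $\Omega_e$ and $Q_s$. By the analysis of (3.2), applied to $S_j$, every such symmetric operator is scalar, and a commuting orthogonal complex structure can exist only if $S_j$ is unitary.

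In particular, $U_j$ is irreducible. By Lemma 2.2, $\mathfrak g_j=\operatorname{Lie}(\Gamma)|_{U_j}$ is contained in $\operatorname{Lie}(\Gamma)$ and is of orthogonal or unitary type. It equals $\mathfrak{so}(U_j)$ if $S_j$ is not unitary.

If $S_j$ is unitary, with signed sum $J$, then $A^sx\mapsto A^sJx$, for $x\in\mathbb R^{S_j}$, preserves all inner products. It therefore defines an orthogonal complex structure on $U_j$, which commutes with $\Gamma$. So $\mathfrak g_j$ is of unitary type. The two types coincide when $\dim U_j=2$.

Finally, $A_0=A-\sum_jA|_{U_j}$ lies in $\operatorname{Lie}(\Gamma)$, and the displayed sum is a Lie algebra containing $\Gamma$. ∎

The *union graph* of [16] has vertex set $V$. Its edges are those of $E$ and the pairs $ij$ with $A_{ij}\ne0$. Its connectivity is clearly necessary for controllability. The next result replaces the three-vertex hypothesis of [16] by the weakest possible one.

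**Corollary 3.13.** *For nonempty $E$, the following are equivalent:*

1. *The system (3.3) is controllable for every drift whose union graph is connected.*
2. *The graph $(V,E)$ has at most one isolated vertex, and $E$ is not a perfect matching of $V$.*

*Proof.* Assume (2), and let the union graph be connected. If $S=V$, the conditions of Corollary 3.12 are immediate. If $S=V\setminus\{w\}$, then $a=A\mathbf e_w$ is a nonzero vector of $\mathbb R^S$, so no eigenvector vanishes on $S$. Also, $Q_2=Q_1^2-aa^{\mathsf T}$, so every element of $\mathcal Z$ commutes with $aa^{\mathsf T}$.

A diagonal element of $\mathcal Z$ is thus constant on the neighbors of $w$, as well as along every edge of the union graph that avoids $w$. It is therefore scalar, which gives (C2). A complex structure cannot commute with a real matrix of rank one, which gives (C3).

Now suppose that (2) fails. If $w,w'$ are isolated, choose $i\in S$ and take $A=\sum_{j\ne i}\Omega_{ij}$. Then $\Gamma$ annihilates $\mathbf e_w-\mathbf e_{w'}$. If $E=\{12,34,\dots\}$ is a perfect matching, take $A=\sum_{j=1}^{n-2}\Omega_{j,j+2}$. Then $\Gamma$ commutes with $\sum_{e\in E}\Omega_e$. In both cases the union graph is connected and the system is uncontrollable. ∎

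**Remark 3.14.** Example 2 of the preprint [16] reports that the system on $\mathrm{SO}(6)$ with $A=\Omega_{12}+\Omega_{23}+\Omega_{24}+\Omega_{56}$ and $E=\{13,24,46\}$ is uncontrollable. By Corollary 3.13 it is controllable. This can be checked directly:

$$
[A,\Omega_{24}]=\Omega_{14}-\Omega_{34},\qquad[\Omega_{13},\Omega_{14}-\Omega_{34}]=-\Omega_{14}-\Omega_{34},\qquad[A-\Omega_{24},\Omega_{46}]=\Omega_{45}.
$$

Thus every $\Omega_{j4}$ is generated, and these matrices generate $\mathfrak{so}(6)$.

## 4. Single-Input Controllability Analysis via Monodromy

One case remains: $m=1$, and $H=(S,E)$ is connected with $|S|\ge3$. Conditions (C2) and (C3) now hold automatically. However, all modes depend on the same coefficients, and new obstructions appear.

**Example 4.1.** Let $n=2r$ with $r\ge4$ even. Let $H$ be the path on $1,\dots,r$, and let $A=\sum_{i=1}^ra_i\Omega_{i,r+i}$ with all $a_i\ne0$. The perfect matching of $H$ verifies (C1). Suppose that $a_i$ depends only on the parity of $i$, and write $B$ for $B_1$ restricted to $\mathbb R^S$. Then $\operatorname{diag}(B^2,B^2)$ commutes with $\Gamma$ and is generically not scalar. So the system is not structurally controllable. The next theorem shows that it is structurally controllable exactly when $|a_i|\ne|a_{i+2}|$ for some $i$.

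Let $\nu=\nu(H)$. Two leaves of $H$ with the same neighbor are *twins*. Let $\mathcal T$ be the span of the matrices $\Omega_{ij}$ with $i,j$ twins. Let $\mathcal D$ be the space of real diagonal $S\times S$ matrices whose entries agree at any two vertices with a common neighbor. If $H$ is not bipartite, then $\mathcal D=\mathbb RI$. Otherwise, $\mathcal D=\operatorname{span}\{I,D\}$, where $D$ is $1$ on one side and $-1$ on the other. When $|S|=4$, let $\Lambda^\pm$ be the two simple ideals of $\mathfrak{so}(\mathbb R^S)$.

The *exceptional spaces* of $H$ are those in the rows that apply to it:

| Type | Condition on $H$ | Exceptional spaces |
|---|---|---|
| (E1) | $\nu=1$ | $\mathbb RI\oplus\mathfrak{so}(\mathbb R^S)$ |
| (E2) | $\nu\ge2$ | $\mathcal D\oplus\mathcal T$ |
| (E3) | $\nu=2$ and $H$ has four vertices | $\mathbb RI\oplus\Lambda^+$ and $\mathbb RI\oplus\Lambda^-$ |

**Theorem 4.2.** *Let $A\in\mathfrak{so}(n)$ be arbitrary, and suppose that (2.1) has exactly one piece $H$, which is large. Then it is structurally controllable if and only if (C1) holds and no exceptional space of $H$ contains all of $Q_1,\dots,Q_{n-1}$.*

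### 4.1. Mapping Loops of Coefficients to Permutations

Write $B=B(b)$ for the control matrix acting on $\mathbb C^S$, now allowing complex coefficients. Let $\mathcal U\subset\mathbb C^E$ be the connected open set on which $f_H$ has distinct nonzero roots. Each root $\lambda$ and its spectral projection $\Pi_\lambda$ are locally holomorphic on $\mathcal U$. For real $b$, we have $\Pi_\lambda=xx^*$, where $x$ is a unit eigenvector.

Fix a maximum matching $M$. Choose a base point $b^0$ with distinct positive coordinates on $M$ and zeros elsewhere. Near $b^0$, each edge $e\in M$ labels two opposite roots, those close to $\pm\mathrm ib^0_e$.

Define a graph $\mathcal N$ on these $2\nu$ roots by joining $\lambda\ne\mu$ when the germ $\Pi_\lambda Q_s\Pi_\mu$ is nonzero for some $s$. A nonzero holomorphic germ vanishes only on a null set of real points. So $\mathcal N$ is the mode graph for almost every real $b$ near $b^0$.

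By the identity theorem, the monodromy group of the roots acts on $\mathcal N$ by automorphisms. This action commutes with $\lambda\mapsto-\lambda$. It is transitive by Lemma 3.5(c) and Appendix A(ii).

**Lemma 4.3.** *For any distinct $e,e'\in M$, the monodromy group has a subgroup $\mathcal W_{ee'}$ that is transitive on the four roots of $e,e'$ and fixes all other roots. If an unmatched vertex is adjacent to an endpoint of $e\in M$, the group also contains the transposition of the two roots of $e$.*

*Proof.* Call $e,e'$ *close* if they are joined by an edge, or by a path of length two through an unmatched vertex. Together with this connection, they form a path $H'$ on four or five vertices, with $\nu(H')=2$. Vary the coefficients of $H'$, and keep all others at their values in $b^0$. On this affine subspace,

$$
f_H=f_{H'}\prod_{d\in M\setminus\{e,e'\}}\big(t^2+(b^0_d)^2\big).
$$

Since $f_{H'}$ is irreducible, the loops of $\mathcal U$ in this subspace give the required subgroup. The same argument for a path on three vertices gives the last assertion.

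No two unmatched vertices are adjacent, because $M$ is maximum. Since $H$ is connected, the closeness relation therefore connects $M$. For close edges, $\mathcal W_{ee'}$ induces the transposition of $e$ and $e'$ on $M$. Hence the monodromy group induces all permutations of $M$, and conjugation gives $\mathcal W_{ee'}$ for every pair. ∎

### 4.2. Controllability Characterization in Terms of Exceptional Spaces

We first identify the drifts for which $\mathcal N$ joins only opposite roots.

**Lemma 4.4.** *Let $\nu\ge2$, and let $Q$ be a real $S\times S$ matrix. The germs $\Pi_\lambda Q\Pi_\mu$ vanish for all $\mu\ne\pm\lambda$ if and only if $Q\in\mathcal D\oplus\mathcal T$.*

*Proof.* (Sufficiency): It is enough to consider real $b$. The assertion is clear for $I$. It holds for $D$ because $DB=-BD$. Let $i,j$ be twins with neighbor $k$. For every $x\in\operatorname{im}B$, the pair $(x_i,x_j)$ is a multiple of the real pair $(B_{ik},B_{jk})$. Hence $x^*\Omega_{ij}y=0$ for all $x,y\in\operatorname{im}B$.

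(Necessity): By analytic continuation, the vanishing holds throughout $\mathcal U$. By continuity, we obtain the following statement for every real $b$:

> $(*)$ If $P,P'$ are the invariant planes of two distinct, simple, positive frequencies of $B(b)$, then $p^{\mathsf T}Qp'=0$ for all $p\in P$ and $p'\in P'$.

Let $a_1,\dots,a_4$ be real orthonormal vectors such that each $a_l\wedge a_{l+1}$ is supported on $E$. Take

$$
B=\alpha\,a_1\wedge a_2+\beta\,a_2\wedge a_3+\gamma\,a_3\wedge a_4,\qquad\tilde Q=(a_k^{\mathsf T}Qa_l)_{k,l=1}^4.
$$

For a dense set of $(\alpha,\beta,\gamma)$, the matrix $B$ has two distinct positive frequencies. By $(*)$, $\tilde Q$ preserves their planes. It therefore commutes with the matrix of $B^2$ in the basis $a_1,\dots,a_4$, which is

$$
\begin{pmatrix}-\alpha^2&0&\alpha\beta&0\\0&-\alpha^2-\beta^2&0&\beta\gamma\\\alpha\beta&0&-\beta^2-\gamma^2&0\\0&\beta\gamma&0&-\gamma^2\end{pmatrix}.
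$$

Comparing the coefficients of the monomials in $\alpha,\beta,\gamma$ gives

$$
\tilde Q\text{ is diagonal},\qquad\tilde Q_{11}=\tilde Q_{33},\qquad\tilde Q_{22}=\tilde Q_{44}. \tag{4.1}
$$

In particular, (4.1) applies to the coordinate vectors of any path on four vertices in $H$, induced or not.

Every edge $e$ lies on such a path. If another edge is disjoint from $e$, join the two by a shortest path. Otherwise, the two edges of a matching of size two meet $e$ at different endpoints. We can now determine the entries of $Q$.

*Adjacent vertices.* If $ij\in E$, then (4.1) gives $Q_{ij}=0$.

*Nonadjacent vertices that are not twins.* Such vertices $i\neq j$ have neighbors $k\ne l$, respectively, and the edges $ik,jl$ are disjoint. Applying $(*)$ to $\Omega_{ik}+2\Omega_{jl}$ gives $Q_{ij}=0$.

*Twins.* Let $i,j$ be twins with neighbor $k$. There is a path $i,k,l,l'$, and it avoids $j$. Apply (4.1) with $(a_2,a_3,a_4)=(\mathbf e_k,\mathbf e_l,\mathbf e_{l'})$ and with $a_1$ equal to $\mathbf e_i$, $\mathbf e_j$, and $(\mathbf e_i+\mathbf e_j)/\sqrt2$ in turn. This gives $Q_{ii}=Q_{jj}=Q_{ll}$ and $Q_{ij}+Q_{ji}=0$.

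*Other vertices with a common neighbor.* Let $i,j$ have a common neighbor $k$ without being twins. If $i$ or $j$ has a neighbor outside $\{i,j,k\}$, the path $i,k,j$ extends, and (4.1) gives $Q_{ii}=Q_{jj}$. Otherwise, $ij\in E$, and $k$ has a neighbor $l\notin\{i,j\}$ because $|S|\ge4$. The paths $l,k,i,j$ and $l,k,j,i$ then give $Q_{ii}=Q_{ll}=Q_{jj}$.

Together, these relations say that $Q\in\mathcal D\oplus\mathcal T$. ∎

*Proof of Theorem 4.2.* By Proposition 3.7, it suffices to show that $\mathcal N$ is disconnected exactly when all $Q_s$ lie in one exceptional space.

First let $\nu=1$. The modes are $x$ and $\bar x$. So $\mathcal N$ is disconnected exactly when $x^{\mathsf T}Q_sx=0$ identically for all $s$. This holds in case (E1), since $x^{\mathsf T}x=0$.

Conversely, this identity extends by analytic continuation to all real $b\ne0$, since these points lie in $\mathcal U$. The graph $H$ is a star or a triangle, so some vertex $k$ is adjacent to all others. For every unit vector $a\in\mathbb R^S$ orthogonal to $\mathbf e_k$, we may take $B=\mathbf e_k\wedge a$ and $x=\mathbf e_k+\mathrm ia$. The symmetric part $Q$ of $Q_s$ then satisfies $a^{\mathsf T}Qa=Q_{kk}$ and $\mathbf e_k^{\mathsf T}Qa=0$. Hence $Q$ is scalar, which is (E1).

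Now let $\nu\ge2$. In case (E2), Lemma 4.4 shows that $\mathcal N$ is disconnected. In case (E3), suppose that all $Q_s$ lie in $\mathbb RI\oplus\Lambda^-$; the other sign is symmetric. For generic $b$, the component $B^+$ of $B$ in $\Lambda^+$ is nonzero and commutes with $B$ and every $Q_s$. It acts on each mode by a scalar, and these scalars agree on adjacent modes. The modes span $\mathbb C^S$ and $B^+$ is not scalar, so $\mathcal N$ is disconnected.

Conversely, suppose that $\mathcal N$ is disconnected and that the $Q_s$ do not all lie in $\mathcal D\oplus\mathcal T$. By Lemma 4.4, some component $\mathcal C$ contains a root $\lambda$ of an edge $e\in M$ and a root $\mu$ of another edge $e'\in M$. Any monodromy element that fixes a vertex of $\mathcal C$ preserves $\mathcal C$. By transitivity, all components have the same size.

Suppose that $\nu\ge3$, and let $e''$ be any third edge of $M$. The group $\mathcal W_{e'e''}$ fixes $\lambda$, and $\mathcal W_{ee''}$ fixes $\mu$. Hence $\mathcal C$ contains all roots of $e,e',e''$. Since $e''$ is arbitrary, $\mathcal N$ is connected, a contradiction.

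Suppose that $\nu=2$ and $|S|\ge5$. An unmatched vertex is adjacent to an endpoint of one of the two edges, say $e'$. By Lemma 4.3, $\mathcal C$ contains $\lambda,\mu,-\mu$. Its size divides four, so $\mathcal N$ is again connected, a contradiction.

Therefore $\nu=2$, $|S|=4$, and the components are $\{\lambda,\mu\}$ and $\{-\lambda,-\mu\}$. For real $b$ near $b^0$,

$$
J(b)=\mathrm i(\Pi_\lambda+\Pi_\mu-\Pi_{-\lambda}-\Pi_{-\mu})
$$

is an orthogonal complex structure on $\mathbb R^S$ commuting with $B(b)$ and all $Q_s$. By Appendix A(iii) and continuity, it lies in one fixed ideal, say $\Lambda^+$. Since $\Lambda^+\cong\mathfrak{so}(3)$, the matrix $B^+(b)$ is a multiple of $J(b)$.

Thus every $Q_s$ commutes with $B^+(b)$ on an open set of real coefficients. By linearity, it commutes with $\Omega_d^+$ for every $d\in E$. Two adjacent edges have linearly independent components in $\Lambda^+$, and these generate $\Lambda^+$. Hence every $Q_s$ lies in $\mathbb RI\oplus\Lambda^-$, which is (E3). ∎

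## 5. Summary

We have characterized structural controllability on $\mathrm{SO}(n)$, $n\ge3$, for every fixed drift and every family of control patterns. A dominant frequency reduces the LARC to the absence of symmetries. Outside the case of a single large piece, this amounts to the matching, connectivity, and sign conditions (C1)–(C3). For a single large piece, it amounts to (C1) and the avoidance of three exceptional families. The conclusions hold for generic control coefficients, and for standard basis controls they hold without genericity. In the latter case they also determine the controllable submanifold and the exact scope of the union-graph test.

## Appendix A. Background on Star Factors, Monodromy, and $\mathfrak{so}(4)$

**(i) Star factors** [2, 11]. Let $m\ge2$. A graph $G$ has a spanning forest whose components are stars with between $1$ and $m$ edges if and only if $G-Y$ has at most $m|Y|$ isolated vertices for every vertex set $Y$.

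**(ii) Monodromy.** Let $f\in\mathbb C[t,b]$ be monic in $t$, and let $\mathcal U$ be a nonempty Zariski open set of parameters on which its roots are distinct. Continuation along loops in $\mathcal U$ permutes the roots. If $f$ is irreducible, this action is transitive, because a nonempty Zariski open subset of the irreducible variety $\{f=0\}$ is connected.

**(iii) The algebra $\mathfrak{so}(4)$.** It is the direct sum of the commuting ideals

$$
\Lambda^\pm=\operatorname{span}\{\Omega_{12}\pm\Omega_{34},\ \Omega_{13}\mp\Omega_{24},\ \Omega_{14}\pm\Omega_{23}\}\cong\mathfrak{so}(3).
$$

They act on $\mathbb R^4\cong\mathbb H$ as multiplication by imaginary quaternions on the two sides. Every orthogonal complex structure on $\mathbb R^4$ lies in one of them. The real matrices commuting with $\Lambda^\pm$ form the space $\mathbb RI\oplus\Lambda^\mp$.
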